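\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Div}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Planar Shapes Preserved by Dynamic Optimal Transport with an Anisotropic Total Variation Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fitschen, Laus and Steidl observed that dynamic optimal transport with an anisotropic total variation prior keeps the shape of a square, and they suggested adapting the anisotropy to other objects. We determine exactly when this is possible for the continuous model in the plane with quadratic kinetic energy. A bounded Lipschitz set is transported through translated and dilated copies of itself for some, not necessarily even, anisotropy if and only if it is convex and lies within $\sqrt3$ radii of gyration of its centroid. The anisotropy is then explicit and essentially unique, and it works for every regularization parameter. Rectangles are borderline cases, and no triangle can be preserved. Conversely, every anisotropy preserves exactly one such shape, and after rescaling the interpolation between arbitrary images tends to this shape as the regularization parameter grows. The proofs rest on a new Brunn--Minkowski inequality, which also gives the extremals of a sharp anisotropic uncertainty inequality in the plane.
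\end{abstract}

\section{Introduction}

Image interpolation by the dynamic optimal transport model of Benamou and Brenier \cite{BB} often produces smeared contours in computations. In their work on RGB images, Fitschen, Laus and Steidl \cite[Section~6]{FLS} counteracted this effect by a total variation (TV) prior; related models for gray-value images appear in \cite{Bru,MRSS}. When they transported a square, the isotropic prior rounded its corners, whereas a prior favoring horizontal and vertical edges kept its shape. They suggested that other objects call for an anisotropy fitted to their edge directions. This leaves two questions: for which objects does such an anisotropy exist, and what is it?

We answer both questions for the continuous problem on $\R^2$ with quadratic kinetic energy. The prior always changes the size of an object, so we say that the shape is preserved if all intermediate images are translated and dilated copies of the object. Let $\Omega$ be a bounded Lipschitz set with centroid $c$. We prove that some anisotropy preserves its shape if and only if
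\begin{equation}\label{crit}
\Omega\ \text{is convex}\qquad\text{and}\qquad
\sup_{x\in\Omega}|x-c|^2\le\frac{3}{|\Omega|}\int_\Omega|x-c|^2\dd x .
\end{equation}
The anisotropy is found by weighting each boundary element at $x$ with the difference between the right-hand side of \eqref{crit} and $|x-c|^2$. The square from \cite{FLS} satisfies \eqref{crit} with equality. An arbitrarily small shear turns it into a parallelogram which no anisotropy preserves.

In denoising, the corresponding questions are well understood. Bellettini, Caselles and Novaga \cite{BCN} characterized the planar sets which keep their shape under the TV flow. Esedo\=glu and Osher \cite{EO} showed that anisotropic TV denoising preserves the Wulff shape of the anisotropy, so that every convex shape can be accommodated. For transport, neither the admissible shapes nor the rule for choosing the anisotropy are the same. For TV combined with a Wasserstein data term, explicit one-dimensional and radial solutions are given in \cite{BFS,CP}, and optimality conditions for regularized barycenters in \cite{ZN}. We know of no earlier characterization of the preserved shapes for a transport model.

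Our problem reduces to one for a planar crystal in a quadratic potential. For prescribed area, McCann \cite{Mc} proved that such crystals have convex components and established uniqueness among convex sets. In our setting the area is free, and the energy is not convex. The main task is to show that an equilibrium satisfying \eqref{crit} is nevertheless a global minimizer. A similar difficulty occurs in the Gaussian Minkowski problem, where Ehrhard's inequality gives uniqueness for bodies of measure at least $1/2$ \cite{HXZ}. Our bodies may be arbitrarily thin, and we need a new inequality of Brunn--Minkowski type. Its proof uses three known ideas: the extension of a boundary variation by a Neumann problem \cite{KM}, the subtraction of a multiple of the identity field before applying a Poincar\'e inequality \cite{EM}, and the bisection method of Payne and Weinberger \cite{PW}.

The paper is organized as follows. Section~\ref{sec:model} introduces the model and states the main results. The Brunn--Minkowski inequality is proved in Section~\ref{sec:BM}. Section~\ref{sec:static} establishes the correspondence between anisotropies and shapes, and Section~\ref{sec:dyn} applies it to transport, including RGB images. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. Two lemmas are proved in the Appendix.

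\section{Dynamic Optimal Transport with a TV Prior}\label{sec:model}

Let $\mathcal P_2$ be the space of probability measures on $\R^2$ with finite second moment, equipped with the Wasserstein distance $W_2$. We identify measures with their densities when these exist. The \emph{centroid} and the \emph{radius of gyration} of $f\in\mathcal P_2$ are
\[
c(f):=\int x\dd f,\qquad \sigma(f):=\Big(\int|x-c(f)|^2\dd f\Big)^{1/2}.
\]
For a bounded set $A$ of positive area, $c(A)$ and $\sigma(A)$ refer to the uniform density $u_A:=1_A/|A|$. A \emph{copy} of $A$ is a set $\lambda A+b$ with $\lambda>0$ and $b\in\R^2$. An \emph{object} is a nonempty bounded open set with Lipschitz boundary. It may be disconnected or have holes, and we identify it with its closure. A \emph{body} is a compact convex set with nonempty interior.

We need some convex geometry, see \cite{Sch}. A body $C$ has a support function $h_C$ and, almost everywhere on $\partial C$, an outer normal $\nu$. The image of arc length under $\nu$ is denoted by $S_C$. By Minkowski's theorem, every finite measure on the unit circle which has barycenter zero and is not concentrated on two antipodal points equals $S_C$ for a body $C$, unique up to translation. If $C_t=(1-t)C_0+tC_1$ and $\chi$ is continuous, then, see e.g.\ \cite{KL},
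\begin{equation}\label{first}
\frac{\mathrm d}{\mathrm dt}\int_{C_t}\chi\dd x=\int_{\partial C_t}\chi\,(h_{C_1}-h_{C_0})(\nu)\dd s,\qquad t\in[0,1].
\end{equation}

An \emph{anisotropy} is the support function $\varphi=h_W$ of a body $W$ containing $0$ in its interior. The body $W$ is its \emph{Wulff shape}. We set $\TV_\varphi(f):=\int\varphi(-Df)$ for $f\in BV(\R^2)$ and $\TV_\varphi(f):=+\infty$ otherwise, and $P_\varphi(A):=\TV_\varphi(1_A)$. For bodies, the symmetry of the mixed area gives
\begin{equation}\label{mixed}
P_\varphi(C)=\int h_W\dd S_C=\int h_C\dd S_W .
\end{equation}
Thus $P_\varphi$ is monotone and Minkowski linear on bodies. Two anisotropies are \emph{equivalent} if their Wulff shapes are copies of each other. Their total variations then differ only by a constant factor.

For $f_0,f_1\in\mathcal P_2$ and $\gamma>0$ we study the continuous form of the model from \cite{FLS}.

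\medskip\noindent\textbf{TV Regularized Transport Problem:}
\begin{equation}\label{model}
\min_{(f,v)}\ \mathcal E_\gamma(f,v):=\int_0^1\Big(\frac12\int|v_t|^2\dd f_t+\gamma\,\TV_\varphi(f_t)\Big)\dd t
\quad\text{subject to}\quad \partial_tf+\Div(fv)=0 .
\end{equation}
Here $(f_t)$ ranges over narrowly continuous curves from $f_0$ to $f_1$. We recall from \cite[Theorem~8.3.1]{AGS} that the curves of finite kinetic energy are the $W_2$-absolutely continuous curves with square integrable speed, and that this speed is the smallest possible value of $\|v_t\|_{L^2(f_t)}$.

We call a body \emph{balanced} if it satisfies \eqref{crit}. It is \emph{normalized} if in addition its centroid is $0$ and $\sigma^2=\frac13$. Throughout, $B$ is the closed unit disc and
\[
w(x):=1-|x|^2 .
\]
A body $K$ is therefore normalized if and only if
\begin{equation}\label{norm}
K\subset B,\qquad \int_Kx\dd x=0,\qquad \int_Kw\dd x=2\int_K|x|^2\dd x .
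\end{equation}
For such a body and orthonormal vectors $e,e^\perp$, the divergence theorem yields
\begin{equation}\label{div}
\int_{\partial K}w\,\nu\dd s=0,\qquad
\int_{\partial K}w\,(x\cdot e)(\nu\cdot e)\dd s=2\int_K(x\cdot e^\perp)^2\dd x>0 .
\end{equation}
By Minkowski's theorem, the image of $w\dd s$ under $\nu$ is $S_{W_K}$ for some body $W_K$. Explicitly, $\partial W_K$ is traced by $s\mapsto\int_0^sw\,\tau$, where $\tau$ is the counterclockwise unit tangent of $\partial K$. We translate $W_K$ so that $0$ is an interior point and call $\varphi_K:=h_{W_K}$ the \emph{adapted anisotropy} of $K$ and of its copies. By \eqref{mixed}, \eqref{norm} and \eqref{div},
\begin{equation}\label{adapted}
P_{\varphi_K}(C)=\int_{\partial K}w\,h_C(\nu)\dd s\quad\text{for every body }C,\qquad P_{\varphi_K}(K)=\int_Kw\dd x .
\end{equation}

Our first result concerns the product $J_\varphi(f):=\TV_\varphi(f)\,\sigma(f)$, which is invariant under translations and mass preserving dilations.

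\begin{theorem}\label{thm:static}
{\rm i)} For every anisotropy $\varphi$ there are a constant $\kappa_\varphi>0$ and a balanced body $K_\varphi$ such that
\[
\TV_\varphi(f)\,\sigma(f)\ge\kappa_\varphi\qquad\text{for all }f\in\mathcal P_2\cap BV(\R^2),
\]
with equality if and only if $f$ is uniform on a copy of $K_\varphi$.

{\rm ii)} The map $\varphi\mapsto K_\varphi$ is a bijection from anisotropies modulo equivalence onto balanced bodies modulo copies. Its inverse is $K\mapsto\varphi_K$.
\end{theorem}

We write $k[c,\sigma]$ for the uniform density on the copy of $K_\varphi$ with centroid $c$ and radius of gyration $\sigma>0$, and put $k[c,0]:=\delta_c$.

\begin{theorem}\label{thm:dyn}
Let $\varphi$ be an anisotropy and $\gamma>0$.

{\rm i)} If $f_i=k[c_i,\sigma_i]$ with $\sigma_i\ge0$, $i=0,1$, then the unique minimizing curve of \eqref{model} is $f_t=k[(1-t)c_0+tc_1,\sigma(t)]$, where
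\begin{equation}\label{kepler}
\sigma>0\ \text{ and }\ \sigma''=-\gamma\kappa_\varphi\,\sigma^{-2}\ \text{ on }(0,1),\qquad \sigma(0)=\sigma_0,\quad\sigma(1)=\sigma_1 .
\end{equation}

{\rm ii)} Let $\Omega$ be an object. Suppose that a minimizer of \eqref{model}, for any endpoints, is uniform on a copy of $\Omega$ at each time of an interval of positive length. Then $\Omega$ is a copy of $K_\varphi$.

{\rm iii)} For all $f_0,f_1\in\mathcal P_2$ a minimizer $f^\gamma$ exists. As $\gamma\to\infty$, its push-forward under $x\mapsto\gamma^{-1/3}x$ converges in $L^1((0,1)\times\R^2)$ to $k[0,\sigma_*(t)]$, where $\sigma_*$ is the cycloid
\[
t=\frac{\eta-\sin\eta}{2\pi},\qquad \sigma_*=\Big(\frac{\kappa_\varphi}{4\pi^2}\Big)^{1/3}(1-\cos\eta),\qquad\eta\in[0,2\pi].
\]
\end{theorem}

The two theorems immediately give the announced characterization.

\begin{corollary}\label{cor}
Let $\Omega$ be an object and let $f_0,f_1$ be uniform on copies of $\Omega$. There exist $\varphi$ and $\gamma>0$ for which a minimizer of \eqref{model} is uniform on a copy of $\Omega$ at all times if and only if \eqref{crit} holds. In this case the suitable anisotropies are exactly those equivalent to $\varphi_\Omega$, and they work for all $\gamma>0$.
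\end{corollary}

\section{A Brunn--Minkowski Inequality}\label{sec:BM}

For a body $C$ let $\mu(C):=\int_{C\cap B}w\dd x$. Concavity always refers to Minkowski combinations, and neighborhoods to the Hausdorff distance. Small discs show that $\mu$ is not concave. We first prove that it is concave near normalized bodies. Then we maximize over translations and dilations to obtain a global statement.

\subsection{Local Concavity}

\begin{lemma}\label{lem:PW}
Let $A\subset B$ be a body and let $g\in C^1(A)$ have mean value $\bar g$. Then
\[
\int_Aw\,|\nabla g|^2\dd x\ge2\int_A(g-\bar g)^2\dd x .
\]
\end{lemma}

This weighted form of the Payne--Weinberger inequality is proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:local}
Let $K$ be normalized. For small $\delta>0$, the function $\mu$ is strictly concave on the set $\mathcal U$ of all bodies $A\subset B$ with $\|h_A-h_K\|_\infty<\delta$.
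\end{proposition}

\begin{proof}
The set $\mathcal U$ is convex. First let $A_0,A_1\in\mathcal U$ be smooth with positive curvature. Put $A_t=(1-t)A_0+tA_1$ and $u=h_{A_1}-h_{A_0}$. We parametrize $\partial A_t$ by the normal angle $\theta$, so that $x=h\nu+h'\tau$ and $\mathrm ds=r\dd\theta$, where $h=h_{A_t}$ and $r=h+h''$. Primes denote derivatives in $\theta$, and dots derivatives in $t$. We differentiate $\dot\mu=\int wur\dd\theta$ and integrate by parts, using $w'=r\,\partial_\tau w$. This gives
\begin{equation}\label{second}
\ddot\mu=\int_0^{2\pi}\big(ru^2\,\partial_\nu w+w\,(u^2-u'^2)\big)\dd\theta .
\end{equation}

Fix $t$ and write $A=A_t$, $V=|A|$ and $\alpha=\dot V/V$. The Neumann problem $\Delta\psi=\alpha$ in $A$, $\partial_\nu\psi=u$ on $\partial A$, has a smooth solution. Set $\xi=\nabla\psi$ and
\[
Y=(\nabla w\cdot\xi)\,\xi+w\,\big(\alpha\xi-(D\xi)\xi\big).
\]
A direct computation shows that
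\[
\Div Y=-2|\xi|^2-4\alpha\,x\cdot\xi+2w\det D\xi .
\]
On $\partial A$ write $\xi=u\nu+\beta\tau$, so that $\xi'=(u'-\beta)\nu+(u+\beta')\tau$. Since $\alpha I-D\xi$ is the adjugate of $D\xi$, we have
\[
r\,\big(\alpha\xi-(D\xi)\xi\big)\cdot\nu=\det(\xi,\xi')=u^2+u\beta'-\beta u'+\beta^2 .
\]
Integrating the term $w'u\beta$ by parts and using \eqref{second}, we find
\[
\int_{\partial A}Y\cdot\nu\dd s
=\int_0^{2\pi}\big(ru^2\partial_\nu w+w'u\beta+w\det(\xi,\xi')\big)\dd\theta
=\ddot\mu+\int_0^{2\pi}w\,(u'-\beta)^2\dd\theta\ \ge\ \ddot\mu .
\]
The symmetric $2\times2$ matrix $D\xi$ has trace $\alpha$. Hence $2\det D\xi=\alpha^2-|D\xi-\alpha I|^2$ in the Frobenius norm, and
\[
-\ddot\mu\ge\int_A\big(2|\xi|^2+4\alpha\,x\cdot\xi-\alpha^2w+w\,|D(\xi-\alpha x)|^2\big)\dd x .
\]
Let $N=\int_A|\xi|^2$, $M=\int_A|x|^2$ and $c=c(A)$, and let $\bar\xi$ be the mean of $\xi$. We apply Lemma~\ref{lem:PW} to both components of $\xi-\alpha x$. The terms containing $x\cdot\xi$ cancel, and we obtain
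\begin{equation}\label{key}
-\ddot\mu\ge4N+\alpha^2(3M-V)-2V|\bar\xi-\alpha c|^2\ge N+\alpha^2\big(3M-V-6V|c|^2\big).
\end{equation}
The last step uses $|\bar\xi-\alpha c|^2\le\frac32|\bar\xi|^2+3\alpha^2|c|^2$ and $V|\bar\xi|^2\le N$.

For small $\delta$, all bodies in $\mathcal U$ contain a fixed disc. If $\chi_0$ is a smooth function with integral one supported in this disc, then $\alpha=-\int\nabla\chi_0\cdot\xi$, so that $\alpha^2\le\|\nabla\chi_0\|_2^2\,N$. The last bracket in \eqref{key} vanishes at $A=K$. After decreasing $\delta$ we therefore have $-\ddot\mu\ge N/2$.

Let $\chi$ be smooth with $|\nabla\chi|\le1$, and let $a(t)$ be its mean over $A_t$. Then $\dot a=V^{-1}\int_A\nabla\chi\cdot\xi$, whence $N\ge V\dot a^2$. It follows that
\[
\mu(A_{1/2})-\frac{\mu(A_0)+\mu(A_1)}2=-\frac12\int_0^1\min(t,1-t)\,\ddot\mu\dd t\ge b\,\big(a(\tfrac34)-a(\tfrac14)\big)^2 ,
\]
where $b>0$ depends only on $\mathcal U$. By approximation, the inequality between the outer terms holds for all $A_0,A_1\in\mathcal U$. If $A_0\ne A_1$, then $A_{1/4}\ne A_{3/4}$, and some $\chi$ makes the right-hand side positive. Since $\mu$ is continuous, it is strictly concave.
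\end{proof}

\subsection{Global Concavity}

For a body $C$ we define
\[
\Phi(C):=\sup\Big\{\frac{|A|}{\sigma(A)}:\ A\subset C\text{ measurable},\ |A|>0\Big\},\qquad \kappa_0:=\frac2{3\sqrt3}.
\]

\begin{theorem}\label{thm:BM}
All planar bodies $C_0,C_1$ satisfy
\[
\Phi(C_0+C_1)\ge\Phi(C_0)+\Phi(C_1).
\]
Moreover, if $K$ is normalized, then every body $C$ satisfies
\begin{equation}\label{tangent}
\int_Cw\dd x\le\mu(C)\le\kappa_0\Phi(C)\le P_{\varphi_K}(C),
\end{equation}
and the two outer terms are equal if and only if $C=K$.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to three parameters.}
Let $C_t=(1-t)C_0+tC_1$. For $p=(y,s)\in\R^2\times(0,\infty)$ put
\[
A(t,p):=\frac{C_t-y}{s}\cap B,\qquad
G(t,p):=s\,\mu\Big(\frac{C_t-y}{s}\Big)=\int_{C_t}\Big(\frac1s-\frac{|x-y|^2}{s^3}\Big)_+\dd x .
\]
For a fixed set $A$, the integral of $s^{-1}-s^{-3}|x-y|^2$ over $A$ is largest for $y=c(A)$ and $s=\sqrt3\,\sigma(A)$, with value $\kappa_0|A|/\sigma(A)$. Hence
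\[
\Psi(t):=\sup_pG(t,p)=\kappa_0\Phi(C_t).
\]
We have $G\le\min(\pi s/2,|C_t|/s)$, and $G(t,\cdot)$ is positive exactly on the convex set where $\operatorname{dist}(y,C_t)<s$. Thus the superlevel sets of $G$ at positive levels are compact. In particular, the supremum is attained and $\Psi$ is continuous.

The function $G(t,\cdot)$ is $C^1$. With $A=A(t,p)$ its derivatives are
\[
\nabla_yG=2\int_Ax\dd x,\qquad\partial_sG=\int_A(3|x|^2-1)\dd x .
\]
So a point $p$ with $G(t,p)>0$ is critical if and only if $A(t,p)$ is normalized.

Near such a point, $G$ is jointly concave in $(t,p)$. Indeed, let $(t,p)=\sum_i\lambda_i(t_i,p_i)$ be a convex combination of two nearby points. Then
\[
A(t,p)\supset\sum_i\frac{\lambda_is_i}{s}\,A(t_i,p_i).
\]
The bodies $A(t_i,p_i)$ are close to a normalized body, because intersection is continuous for bodies with overlapping interiors. Proposition~\ref{prop:local} gives $G(t,p)\ge\sum_i\lambda_iG(t_i,p_i)$.

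\smallskip
\emph{Step 2: Every critical point of $g=G(t,\cdot)$ with positive value is a global maximizer, and the set $Z_t$ of maximizers is connected.}
Let $p$ be such a point and let $q\in Z_t$. Let $a$ be the supremum of all levels $a'$ for which $p$ and $q$ lie in the same component of $\{g\ge a'\}$. Then $a>0$, because $\{g>0\}$ is convex. Intersecting these nested compact components gives a compact connected set $\Gamma\subset\{g\ge a\}$ containing $p$ and $q$.

Suppose that $\Gamma$ contains no critical point of value $a$. By compactness, the continuous map $\mathrm{id}+\varepsilon\nabla g$ then sends $\Gamma$ into $\{g>a\}$ for small $\varepsilon>0$. It fixes $p$ and $q$, which contradicts the definition of $a$.

The critical points of value $a$ therefore form a nonempty closed subset of $\Gamma$. By Step~1 each of them is a local maximizer. All nearby points of $\Gamma$ then have value $a$ and are local maximizers too. So this subset is also open in $\Gamma$ and equals $\Gamma$. As $q\in\Gamma$, we conclude that $\Gamma\subset Z_t$. This proves both claims.

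\smallskip
\emph{Step 3: Concavity of $\Psi$.}
Fix $t_0\in[0,1]$. By \eqref{first}, $\partial_tG$ exists and is locally Lipschitz in $p$, uniformly in $t$. Hence $G$ is differentiable at $(t_0,p)$ for each $p\in Z_{t_0}$, with a derivative of the form $(\ell(p),0)$. On any convex neighborhood of $(t_0,p)$ where $G$ is concave, we get
\begin{equation}\label{support}
G(t,q)\le\Psi(t_0)+\ell(p)\,(t-t_0).
\end{equation}
Take $q\in Z_{t_0}$ close to $p$, let $t\to t_0$, and then exchange $p$ and $q$. This shows that $\ell$ is locally constant on $Z_{t_0}$. By Step~2 it is constant.

For $t$ near $t_0$, the set $Z_t$ lies in any prescribed neighborhood of the compact set $Z_{t_0}$. Thus \eqref{support} gives
\begin{equation}\label{support2}
\Psi(t)\le\Psi(t_0)+\ell\,(t-t_0)\qquad\text{for $t\in[0,1]$ near }t_0 .
\end{equation}
A continuous function with such a local supporting line at every point is concave. Since $\Phi$ is homogeneous of degree one, the first assertion follows.

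\smallskip
\emph{Step 4: Proof of \eqref{tangent}.}
Take $C_0=K$ and $C_1=C$, and write $P=P_{\varphi_K}$. The point $p_*=(0,1)$ is critical for $t=0$, so it belongs to $Z_0$. By \eqref{first} and \eqref{adapted}, we have $\Psi(0)=P(K)$ and $\ell=P(C)-P(K)$ at $t_0=0$. Concavity and \eqref{support2} yield
\[
\mu(C)=G(1,p_*)\le\Psi(1)\le\Psi(0)+\ell=P(C).
\]
The first inequality in \eqref{tangent} is obvious, and it is strict unless $C\subset B$.

\smallskip
\emph{Step 5: The case of equality.}
Let $\mathcal O$ be the set of bodies $A\subset B$ with $\mu(A)=P(A)$. It contains $K$. For $A\in\mathcal O$ we have $\mu(A)=\kappa_0\Phi(A)$, so $p_*$ is a maximizer for $A$, and $A$ is normalized by Step~1. Moreover, $A$ is isolated in $\mathcal O$. Otherwise Proposition~\ref{prop:local} would give $\mu>P$ at the midpoint of $A$ and a nearby element.

Now let $C\in\mathcal O$. The concave function $\Psi$ lies below the affine function $P(C_t)$ and agrees with it at both endpoints. Hence $\Psi(t)=P(C_t)$. For $p=(y,s)\in Z_t$ this gives
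\[
\mu(A(t,p))=P\Big(\frac{C_t-y}s\Big)\ge P(A(t,p)),
\]
so $A(t,p)\in\mathcal O$. The set $\{(t,p):p\in Z_t\}$ is compact and has nonempty connected fibers over $[0,1]$. It is therefore connected. Its image under $A(\cdot,\cdot)$ is a connected subset of the discrete set $\mathcal O$ and contains $K$ and $C$. Hence $C=K$.
\end{proof}

\section{Anisotropies and Their Shapes}\label{sec:static}

We pass from bodies to arbitrary sets by the usual convex hull argument.

\begin{lemma}\label{lem:hull}
Suppose that $P_\varphi(C)\ge\int_Cw$ for all bodies $C$. Then $P_\varphi(E)\ge\int_Ew$ for all sets $E$ of finite area and perimeter. If equality holds, then $E$ is, up to a null set, a union of bodies for which equality holds.
\end{lemma}

\begin{proof}
By \cite{ACMM}, $E$ splits into at most countably many indecomposable components $E_j$, whose reduced boundaries partition that of $E$ up to zero length. Each $E_j$ lies inside a rectifiable Jordan curve which is, up to zero length, part of its reduced boundary with the same outer normal.

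Let $C_j$ be the convex hull of this curve. The extreme points of $C_j$ occur on the curve in their cyclic order. Applying the triangle inequality for $\varphi$ to polygons spanned by such points gives $P_\varphi(C_j)\le P_\varphi(E_j)$. Therefore
\[
\int_{E_j}w\le\int_{C_j\cap B}w\le P_\varphi(C_j\cap B)\le P_\varphi(C_j)\le P_\varphi(E_j).
\]
We sum over $j$. Equality forces $E_j=C_j\cap B$ almost everywhere, because $w\neq0$ almost everywhere.
\end{proof}

For an object $\Omega$ and a Lipschitz field $\xi\colon\R^2\to\R^2$, let $\Omega_\varepsilon=(\mathrm{id}+\varepsilon\xi)(\Omega)$. We call $\Omega$ \emph{stationary} for $\varphi$ if the right derivative of $J_\varphi(u_{\Omega_\varepsilon})$ at $\varepsilon=0$ is nonnegative for every $\xi$. The existence of this derivative and the following lemma are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:stat}
If a connected object $\Omega$ is stationary for $\varphi$, then it is a balanced body and $\varphi$ is equivalent to $\varphi_\Omega$.
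\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
First let $\varphi=\varphi_K$ with $K$ normalized. By invariance we may assume that $c(f)=0$ and $\sigma(f)^2=\frac13$. The coarea formula, Theorem~\ref{thm:BM} and Lemma~\ref{lem:hull} give
\[
\TV_\varphi(f)=\int_0^\infty P_\varphi(\{f>a\})\dd a\ge\int wf\dd x=\frac23 .
\]
Equality holds if and only if almost every level set is $K$ or a null set, that is, if and only if $f=u_K$. This proves i) for $\varphi_K$, with $\kappa_\varphi=\kappa_0$ and $K_\varphi=K$.

Both parts of the theorem follow once we show that every anisotropy $\varphi$ is equivalent to some $\varphi_K$. We minimize $J_\varphi(u_C)=P_\varphi(C)\sigma(C)/|C|$ over bodies with $c(C)=0$ and $\sigma(C)^2=\frac13$. Their diameters are bounded above and below, so the areas along a minimizing sequence are bounded below. Blaschke's selection theorem provides a minimizer $K$.

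Scale $\varphi$ so that the minimum is $\kappa_0$. Since $\kappa_0/\sigma\ge1-\sigma^2$ for all $\sigma>0$, every body satisfies
\[
P_\varphi(C)\ge|C|\,\big(1-\sigma(C)^2\big)\ge\int_Cw\dd x .
\]
We apply Lemma~\ref{lem:hull} to sets with centroid $0$ and $\sigma^2=\frac13$. It shows that $K$ minimizes $J_\varphi(u_E)$ among all bounded sets $E$ of finite perimeter and positive area. Thus $K$ is stationary, and Lemma~\ref{lem:stat} completes the proof.
\end{proof}

\section{Transport of Shapes}\label{sec:dyn}

Let $(f,v)$ have finite energy, and write $c=c(f_t)$ and $\sigma=\sigma(f_t)$. These functions belong to $H^1(0,1)$, and $\sigma>0$ almost everywhere. The continuity equation gives $\dot c=\int v\dd f_t$ and $\sigma\dot\sigma=\int(x-c)\cdot v\dd f_t$. Orthogonal projection in $L^2(f_t)$ therefore yields
\begin{equation}\label{split}
\int|v|^2\dd f_t=|\dot c|^2+\dot\sigma^2+\int|v-\bar v|^2\dd f_t,\qquad
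\bar v:=\dot c+\frac{\dot\sigma}{\sigma}(x-c).
\end{equation}
If $f_t$ consists of translates and dilates of one density, then $\bar v$ is an admissible velocity. By \eqref{split} it is the optimal one.

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
i) By \eqref{split} and Theorem~\ref{thm:static},
\[
\mathcal E_\gamma(f,v)\ge\frac12\int_0^1|\dot c|^2\dd t+\int_0^1\Big(\frac{\dot\sigma^2}2+\frac{\gamma\kappa_\varphi}{\sigma}\Big)\dd t .
\]
Equality holds if and only if $f_t=k[c(t),\sigma(t)]$ and $v=\bar v$ for almost all $t$. The first integral is minimal exactly when $c$ is affine.

The second integral is strictly convex, coercive and lower semicontinuous. It is finite for $\sigma=(1-t)\sigma_0+t\sigma_1+(t(1-t))^{2/3}$, so it has a unique minimizer. Passing to the concave envelope increases neither of its terms. Hence the minimizer is concave, and thus positive on $(0,1)$. Its Euler--Lagrange equation is \eqref{kepler}. The same argument applies to any compact time interval.

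\smallskip
ii) The restriction of $f$ to a compact subinterval $I$ of the given interval is again a minimizer. On $I$ we have $\sigma>0$ and $v=\bar v$.

Assume first that $\Omega$ is connected, and fix a Lipschitz field $\xi$. We claim that $\varepsilon\mapsto u_{\Omega_\varepsilon}$ is $W_2$-Lipschitz for small $\varepsilon\ge0$. This measure is the push-forward under $\mathrm{id}+\varepsilon\xi$ of
\[
\rho_\varepsilon=\frac{\det(I+\varepsilon D\xi)}{|\Omega_\varepsilon|}\,1_\Omega .
\]
On $\Omega$, the density $\rho_\varepsilon$ is bounded below, and $\partial_\varepsilon\rho_\varepsilon$ is bounded with mean zero. By the Poincar\'e inequality on $\Omega$, the homogeneous Neumann problem $\Delta\psi_\varepsilon=-\partial_\varepsilon\rho_\varepsilon$ has solutions which are bounded in $H^1(\Omega)$. The velocities $\nabla\psi_\varepsilon/\rho_\varepsilon$ show that $\rho_\varepsilon$ is $W_2$-Lipschitz, and the claim follows.

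Let $\hat u_\varepsilon$ be $u_{\Omega_\varepsilon}$, translated and dilated to have centroid $0$ and radius of gyration $1$. This curve is also $W_2$-Lipschitz. Choose a smooth function $\zeta\ge0$, $\zeta\not\equiv0$, vanishing at the ends of $I$. The curve $t\mapsto\hat u_{\varepsilon\zeta(t)}$ has a velocity field of norm $O(\varepsilon)$.

Its push-forward under $y\mapsto c(t)+\sigma(t)y$ is a competitor on $I$ with the same centroids and radii of gyration as $f$. By \eqref{split}, its kinetic energy exceeds that of $f$ by $O(\varepsilon^2)$. Minimality gives
\[
0\le O(\varepsilon^2)+\gamma\int_I\frac{J_\varphi(u_{\Omega_{\varepsilon\zeta(t)}})-J_\varphi(u_\Omega)}{\sigma(t)}\dd t .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we see that $\Omega$ is stationary. By Lemma~\ref{lem:stat} and Theorem~\ref{thm:static}, it is a copy of $K_\varphi$.

In general, $\Omega$ has finitely many components, and their closures are disjoint. Then $f$ is a convex combination of curves $f^j$, one for each component, which all move with the velocity $\bar v$. The energy of $f$ is the same combination of their energies. Since the energy is convex in $(f,fv)$, each $f^j$ is a minimizer between its own endpoints. So every component is a copy of $K_\varphi$.

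By i), $c(f^j_t)$ is affine and $\sigma(f^j_t)$ is strictly concave on $I$. Two disjoint convex components would have different centroids. The affine function $c(f^1_t)-c(f^2_t)$ would then be a fixed nonzero vector times $\sigma(f^1_t)$, which is impossible. Hence $\Omega$ is connected.

\smallskip
iii) The dilation by $\gamma^{-1/3}$ turns $\mathcal E_\gamma$ into $\gamma^{2/3}\mathcal E_1$. The rescaled endpoints tend to $\delta_0$ in $W_2$. By i), the unique minimizer of $\mathcal E_1$ from $\delta_0$ to $\delta_0$ is $k_t=k[0,\sigma_*(t)]$, since the cycloid is the solution of \eqref{kepler} for these data. Denote its energy by $e_*$.

Let $g_t$ be a $W_2$-geodesic between the rescaled endpoints. The convolution $g_t*k_t$ has the same endpoints and satisfies $\TV_\varphi(g_t*k_t)\le\TV_\varphi(k_t)$. Its speed is at most the sum of the two speeds. Thus the rescaled infimum is finite and at most $e_*+o(1)$.

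Curves of bounded energy with these endpoints are uniformly H\"older continuous in $W_2$ and have bounded second moments. A subsequence therefore converges narrowly at every time, and the energy is lower semicontinuous under this convergence. This proves existence. It also shows that the rescaled minimizers $\hat f^\gamma_t$ converge narrowly to $k_t$ for all $t$.

Finally, let $\chi_\delta$ be a standard mollifier. Then $\hat f^\gamma*\chi_\delta\to k*\chi_\delta$ in $L^1((0,1)\times\R^2)$ by Scheff\'e's lemma. The bound on $\int_0^1\TV_\varphi(\hat f^\gamma_t)\dd t$ gives $\|\hat f^\gamma*\chi_\delta-\hat f^\gamma\|_{L^1}=O(\delta)$ uniformly for large $\gamma$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{remark}[RGB images]\rm
Consider three channels $f=(f^1,f^2,f^3)$ of total mass one, with $\partial_tf^i+\Div(f^iv^i)=q^i$ and $\sum_iq^i=0$. Let the energy be
\[
\sum_i\mathcal E_\gamma(f^i,v^i)+\iint L(f,q)\dd x\dd t ,
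\]
where $L\ge0$ is convex, lower semicontinuous and positively homogeneous. The periodic color cost of \cite{FLS} has this form.

Let $F=\sum_if^i$ be the intensity and $a(t)=\int f_t\dd x\in\R^3$ the total color. By Jensen's inequality, the energy is at least the optimal value of $\mathcal E_\gamma(F,\cdot)$ plus $\int_0^1L(a,\dot a)\dd t$. The single-colored curve $a(t)F_t$ attains this bound. Hence such a curve of finite energy is optimal if and only if $F$ solves \eqref{model} and $a$ solves the one-pixel problem. The criterion \eqref{crit} therefore also applies to single-colored objects which change their color during the transport.
\end{remark}

\section{Examples}\label{sec:ex}

Let $R$ be the largest distance from the centroid, so that a body is balanced if and only if $R^2\le3\sigma^2$.

\medskip\noindent\textbf{Triangles.}
For vertices $x_1,x_2,x_3$ with sum zero we have $\sigma^2=\frac1{12}\sum_i|x_i|^2\le R^2/4$. No anisotropy preserves any triangle, however $\gamma$ is chosen.

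\medskip\noindent\textbf{Parallelograms.}
For vertices $\pm a\pm b$ we have $3\sigma^2=|a|^2+|b|^2$ and $R^2=3\sigma^2+2|a\cdot b|$. Only rectangles are balanced. For $[-a_1,a_1]\times[-a_2,a_2]$, integrating the weight $a_1^2+a_2^2-|x|^2$ over the sides gives, up to equivalence,
\[
\varphi_K(p)=a_1^3|p_1|+a_2^3|p_2| .
\]
The denoising rule \cite{EO} would suggest $a_1|p_1|+a_2|p_2|$. In transport, that choice preserves the rectangle with side ratio $(a_1/a_2)^{1/3}$ instead.

\medskip\noindent\textbf{Regular polygons.}
For $n$ vertices we have $\sigma^2=\frac16R^2(2+\cos\frac{2\pi}n)$, so the polygon is balanced exactly for $n\ge4$. By symmetry, $W_K$ is then a copy of $K$.

\medskip\noindent\textbf{Ellipses.}
For semi-axes $a\ge b$ we have $\sigma^2=(a^2+b^2)/4$. The ellipse can be preserved if and only if $a\le\sqrt3\,b$.

\medskip
In particular, $K_\varphi$ is the disc for the isotropic prior and the square for $\varphi(p)=|p_1|+|p_2|$. Theorem~\ref{thm:dyn} thus agrees with both experiments on the square in \cite{FLS}.

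\section{Summary and Conclusions}\label{sec:concl}

For the planar model \eqref{model} we have shown the following.
\begin{itemize}
\item[i)] A Lipschitz object keeps its shape for some anisotropy if and only if it satisfies \eqref{crit}. The anisotropy is explicit and unique up to equivalence.
\item[ii)] Every anisotropy preserves exactly one such shape. Its size follows the radial Kepler equation \eqref{kepler}, and it is the limit shape of all interpolations as $\gamma\to\infty$.
\item[iii)] These shapes are the only extremals of the sharp inequality $\TV_\varphi(f)\sigma(f)\ge\kappa_\varphi$. This follows from the Brunn--Minkowski inequality for $\Phi$.
\end{itemize}
Two questions remain open.
\begin{enumerate}
\item[1)] In three or more spatial dimensions the perimeter is not Minkowski linear, and we do not know which bodies can be preserved.
\item[2)] Theorem~\ref{thm:dyn}~ii) assumes a uniform density on a Lipschitz set. We do not know whether, for a fixed $\gamma$, its conclusion extends to all $BV$ images.
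\end{enumerate}

\appendix
\section{The Weighted Poincar\'e Inequality}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:PW}]
We adapt the argument of \cite{PW}. Let $\rho\ge0$, $\rho\not\equiv0$, be concave on $[a,b]$, and let $\omega(t)=(t-a)(b-t)$. We first show that
\begin{equation}\label{oneD}
2\int_a^b(g-\bar g)^2\rho\dd t\le\int_a^b\omega\,g'^2\rho\dd t ,
\end{equation}
where $\bar g$ is the $\rho$-mean of $g\in C^1[a,b]$. By approximation we may take $\rho$ smooth and positive with integral one. Put $y=\omega\sqrt\rho$ and $\chi=-y'/\rho$. Then $\int_a^b\chi\rho=0$ and $\int_t^b\chi\rho=y(t)$, and
\[
\chi'=2\rho^{-1/2}+\omega\Big(\tfrac34\rho'^2\rho^{-5/2}-\tfrac12\rho''\rho^{-3/2}\Big)\ge2\rho^{-1/2}.
\]
The Cauchy--Schwarz inequality and Fubini's theorem give
\begin{align*}
\int_a^b(g-\bar g)^2\rho
&=\iint_{r<s}\big(g(s)-g(r)\big)^2\rho(r)\rho(s)\dd r\dd s\\
&\le\iint_{r<s}\big(\chi(s)-\chi(r)\big)\Big(\int_r^s\frac{g'^2}{\chi'}\Big)\rho(r)\rho(s)\dd r\dd s
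=\int_a^b\frac{y}{\chi'}\,g'^2 .
\end{align*}
Since $y/\chi'\le\omega\rho/2$, this proves \eqref{oneD}.

Now let $g\in C^1(A)$ have mean zero. By rotating an area bisecting line, we can cut $A$ into two bodies of equal area on each of which $g$ has mean zero. After $n$ rounds we have convex pieces $Q$ of area $2^{-n}|A|$ with $\int_Qg=0$.

Each $Q$ projects orthogonally onto a longest chord of $Q$, which we identify with $[a,b]$. The projection of Lebesgue measure on $Q$ has a concave density $\rho$. A point of $Q$ at distance $d$ from the chord satisfies $d\le b-a$ and $d(b-a)\le2|Q|$. Hence $d\le\sqrt{2|Q|}$.

On the chord, $w-\omega$ is affine and nonnegative at both ends, so $w\ge\omega$ there. Applying \eqref{oneD} on the chord and using the uniform continuity of $g$ and $\nabla g$, we obtain
\[
2\int_Qg^2\dd x\le\int_Qw\,|\nabla g|^2\dd x+o(1)\,|Q| ,
\]
uniformly in $Q$ as $n\to\infty$. Summation over the pieces completes the proof.
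\end{proof}

\section{Stationary Objects}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
We translate and dilate $\Omega$ and scale $\varphi=h_W$ so that
\[
c(\Omega)=0,\qquad|\Omega|=3M,\qquad P_\varphi(\Omega)=2M,\qquad\text{where }M=\int_\Omega|x|^2\dd x .
\]
The boundary consists of finitely many disjoint Lipschitz Jordan curves. We parametrize them by arc length with $\Omega$ on the left. Then $\nu=\mathsf R\tau$, where $\mathsf R$ is the clockwise rotation by $\pi/2$.

\smallskip
\emph{Step 1: The first variation.}
Let $\xi'$ be the derivative of $\xi$ along the boundary. For small $\varepsilon$ we have
\[
P_\varphi(\Omega_\varepsilon)=\int_{\partial\Omega}\varphi(\nu+\varepsilon\mathsf R\xi')\dd s .
\]
Its right derivative at $0$ is $\int_{\partial\Omega}\varphi'(\nu;\mathsf R\xi')\dd s$, where $\varphi'$ is the directional derivative. The area and the moments of $\Omega_\varepsilon$ are polynomials in $\varepsilon$. With our normalization, the right derivative of $\log J_\varphi(u_{\Omega_\varepsilon})$ at $0$ is $(2M)^{-1}$ times that of $P_\varphi(\Omega_\varepsilon)-\int_{\Omega_\varepsilon}w$. Stationarity therefore means that
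\begin{equation}\label{EL}
\int_{\partial\Omega}w\,\xi\cdot\nu\dd s\le\int_{\partial\Omega}\varphi'(\nu;\mathsf R\xi')\dd s .
\end{equation}
This holds for all $\xi$ which are Lipschitz in arc length, since these extend to Lipschitz fields on $\R^2$.

By \eqref{EL}, the map $\mathsf R\xi'\mapsto\int w\,\xi\cdot\nu\dd s$ is a well-defined linear functional. It is dominated by the continuous sublinear functional $\eta\mapsto\int\varphi'(\nu;\eta)\dd s$ on $L^1(\partial\Omega;\R^2)$. The Hahn--Banach theorem gives $z\in L^\infty(\partial\Omega;\R^2)$ with $z\in\partial\varphi(\nu)$ almost everywhere and
\[
\int_{\partial\Omega}z\cdot\mathsf R\xi'\dd s=\int_{\partial\Omega}w\,\xi\cdot\nu\dd s=-\int_{\partial\Omega}w\,\tau\cdot\mathsf R\xi\dd s .
\]
Thus $z$ is Lipschitz on each boundary curve and takes values in $\partial W$. Almost everywhere,
\begin{equation}\label{CH}
z'=w\,\tau\qquad\text{and}\qquad\nu\text{ is an outer normal of $W$ at }z .
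\end{equation}

\smallskip
\emph{Step 2: The object is balanced.}
Fix $x_0\in\partial\Omega$ with $w(x_0)\ne0$. Rotate coordinates so that, near $z(x_0)$, the body $W$ is the region below the graph of a concave Lipschitz function $H$. Almost everywhere near $x_0$, the normal $\nu$ is then a positive multiple of $(-m,1)$, where $m$ is a supergradient of $H$ at $z_1$. Hence $\Omega$ is locally the region below a graph over the $x_1$-axis with slope $m$.

By \eqref{CH} we have $z_1'=w\,x_1'$. If $w(x_0)>0$, then $z_1$ increases strictly with $x_1$, so the graph is concave. If $w(x_0)<0$, then $z_1$ decreases strictly, so the graph is convex.

In the second case $\overline\Omega$ contains a segment with midpoint $x_0$. This cannot happen at a point of $\overline\Omega$ farthest from the origin. Hence $w\ge0$ at that point, and $\Omega\subset B$.

Every boundary point now has a local supporting line. For $w(x_0)>0$ this follows from the concavity of the graph, and for $w(x_0)=0$ we take the tangent of $B$. By Tietze's theorem \cite{Val}, a connected open set with a local supporting line at each boundary point is convex. So $K=\overline\Omega$ is a normalized body.

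\smallskip
\emph{Step 3: The anisotropy is adapted.}
The body $W$ has at most countably many corners, and $z'=0$ almost everywhere on their preimage. By \eqref{CH}, the closed curve $z$ therefore moves counterclockwise along $\partial W$ with speed $w$. If it makes $n$ turns, then the image of $w\dd s$ under $\nu$ is $nS_W$. In other words, $S_{W_K}=nS_W$. Integrating $h_K$ and using \eqref{mixed} and \eqref{adapted} gives $2M=2nM$. Hence $n=1$, and $W$ is a translate of $W_K$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACMM} L.~Ambrosio, V.~Caselles, S.~Masnou, and J.-M.~Morel. Connected components of sets of finite perimeter and applications to image processing. \emph{J. Eur. Math. Soc.}, 3:39--92, 2001.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{BCN} G.~Bellettini, V.~Caselles, and M.~Novaga. The total variation flow in $\R^N$. \emph{J. Differential Equations}, 184:475--525, 2002.
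\bibitem{BB} J.-D.~Benamou and Y.~Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84:375--393, 2000.
\bibitem{Bru} C.~Brune. \emph{4D Imaging in Tomography and Optical Nanoscopy}. PhD thesis, University of M\"unster, 2010.
\bibitem{BFS} M.~Burger, M.~Franek, and C.-B.~Sch\"onlieb. Regularized regression and density estimation based on optimal transport. \emph{Appl. Math. Res. Express}, 2012:209--253, 2012.
\bibitem{CP} G.~Carlier and C.~Poon. On the total variation Wasserstein gradient flow and the TV-JKO scheme. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.
\bibitem{EO} S.~Esedo\=glu and S.~J.~Osher. Decomposition of images by the anisotropic Rudin--Osher--Fatemi model. \emph{Comm. Pure Appl. Math.}, 57:1609--1626, 2004.
\bibitem{EM} A.~Eskenazis and G.~Moschidis. The dimensional Brunn--Minkowski inequality in Gauss space. \emph{J. Funct. Anal.}, 280, 2021.
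\bibitem{FLS} J.~H.~Fitschen, F.~Laus, and G.~Steidl. Transport between RGB images motivated by dynamic optimal transport. arXiv:1509.06142, 2015.
\bibitem{HXZ} Y.~Huang, D.~Xi, and Y.~Zhao. The Minkowski problem in Gaussian probability space. \emph{Adv. Math.}, 385, 2021.
\bibitem{KM} A.~V.~Kolesnikov and E.~Milman. Poincar\'e and Brunn--Minkowski inequalities on the boundary of weighted Riemannian manifolds. \emph{Amer. J. Math.}, 140:1147--1185, 2018.
\bibitem{KL} L.~Kryvonos and D.~Langharst. Weighted Minkowski's existence theorem and projection bodies. \emph{Trans. Amer. Math. Soc.}, 376, 2023.
\bibitem{MRSS} J.~Maas, M.~Rumpf, C.~Sch\"onlieb, and S.~Simon. A generalized model for optimal transport of images including dissipation and density modulation. \emph{ESAIM Math. Model. Numer. Anal.}, 49:1745--1769, 2015.
\bibitem{Mc} R.~J.~McCann. Equilibrium shapes for planar crystals in an external field. \emph{Comm. Math. Phys.}, 195:699--723, 1998.
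\bibitem{PW} L.~E.~Payne and H.~F.~Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.}, 5:286--292, 1960.
\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition, 2014.
\bibitem{Val} F.~A.~Valentine. \emph{Convex Sets}. McGraw-Hill, 1964.
\bibitem{ZN} Q.~Zhao and Z.~Nie. Total variation regularized barycenters in Wasserstein space. arXiv:2611.10639, 2026.
\end{thebibliography}
\end{document}
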